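# Age of Information in Ultra-Dense CSMA Systems: Short Proofs of the Age Formulas and the Mean-Field Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou and Saad obtained closed forms for the average age of information (AoI) and the average peak AoI of a carrier-sensing device, with and without preemption in service. Their setting has Poisson arrivals, exponential service, and exponential waiting at a constant effective rate. This paper gives a shorter, self-contained proof in the same setting, in which all four formulas follow from one identity for the last arrival in a time window. Their two mean-field theorems are also reproved by elementary means. For a common finite waiting rate, one quadratic function yields $O(1/N)$ accuracy with $N$ devices. If the AoI formulas are averaged over the population state, the states with no free channel must be excluded, because the formulas are infinite there. When sensing is charged per attempt, as in the original best-response calculation, the game is shown to have exactly one symmetric mean-field equilibrium. The case in which no equilibrium was predicted is empty.

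**Index Terms**—Age of information, carrier sensing, Internet of things, mean field, game theory.

## 1 Introduction

The age of information (AoI) measures how stale a receiver's latest update is [3]. In a dense Internet of Things (IoT) network, this staleness depends on how the devices compete for channels. Zhou and Saad [1] studied the problem under carrier sense multiple access (CSMA). Their main theorem gives four closed-form expressions for the AoI of a device. Two further theorems justify a mean-field approximation and describe the equilibrium of a game built on these expressions. The purpose of this paper is to prove these results more simply.

### 1.1 Existing Works

We know of two derivations of the AoI formulas. The first, in [1], treats the two packet management schemes separately. It computes three conditional densities, splits into cases according to whether a preemption occurs, and uses the inter-arrival times of delivered updates. The second, in [2], covers the average AoI and allows noisy channels. It invokes the stochastic hybrid systems theorem of [5] and solves a linear system in six unknowns for each scheme.

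The tools used below are classical. Dividing the AoI curve at delivery times is standard; see [6] for a general formula and [9] for a recent use with CSMA. Measuring a packet's age backward to the last Poisson arrival is a familiar device for replacement buffers, which are studied in [4], [6], [7], and [8]. What we add is a choice of window that makes the two schemes a single calculation.

For the mean-field limit, [1] linearizes the limiting differential equation, carries out a six-case Lyapunov analysis of the linear system, and applies a general theorem of Gast [10]. The use of stationary generator identities for such bounds is due to earlier work, including [10] and [11]. Armbruster [12] gives an elementary moment argument on finite time intervals. A closely related medium access game, without AoI, appears in [13].

### 1.2 Contributions

The main contribution is a short proof of [1, Theorem 1] under its original assumptions. It needs no conditional densities, no case split on preemption, and no linear system.

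We also reprove the other two theorems of [1] without using any result of [1] or any general mean-field theorem. For Theorem 2, we exhibit a quadratic function whose drift has no cross term. For Theorem 3, we observe that the energy spent by the population is an increasing function of the fraction of busy channels.

Each of these two statements needs a clarification. An expectation in Theorem 2 is infinite under one reading, unless the states with no free channel are removed. Theorem 3 requires the per-attempt sensing cost that its original proof uses, which differs from the cost displayed in [1]. Both points are explained in Section 4. The convergence of best-response iterations [1, Proposition 1] is not considered.

Section 2 fixes the model, and Section 3 proves the AoI formulas. Section 4 treats the mean-field game, Section 5 gives a numerical check, and Section 6 concludes.

## 2 System Model

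We use the model of [1]. There are $N$ devices and $M$ channels, and $\gamma=N/M$. Updates reach each device as a Poisson process of rate $\lambda$. A device cycles through three states.

- **Idle (I).** The next arrival moves the device to state (W).
- **Waiting (W).** Each arrival replaces the stored update. The device moves to state (S) at rate $w(1-\gamma X_S)$, where $w$ is its waiting rate and $X_S$ is the fraction of devices in service.
- **Service (S).** At rate $\mu$, the device delivers its update and returns to state (I). An arrival is discarded under the scheme *without preemption* (WOP). It replaces the update in service under the scheme *with preemption* (WP).

The AoI $\Delta(t)$ is the age at time $t$ of the last delivered update, and $\Delta_j^p$ is its value just before the $j$-th delivery. The average AoI and the average peak AoI are

$$
\bar\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt,
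\qquad
\bar\Delta^p=\lim_{J\to\infty}\frac1J\sum_{j=1}^J\Delta_j^p .
$$

As in [1], the AoI *under a stationary distribution* $\boldsymbol\pi=(\pi_I,\pi_W,\pi_S)$ refers to a device whose rate from (W) to (S) is the constant

$$
k=w(1-\gamma\pi_S)>0 .
$$

## 3 Analysis of the Two AoI Metrics

Call the time between consecutive deliveries a *cycle*. Its length is $D=I+W+S$, where the idle, waiting, and service durations are independent exponentials of rates $\lambda$, $k$, and $\mu$. Replacing an update affects neither of the last two rates. Hence the arrivals that follow the first one in a cycle form a Poisson process independent of $(I,W,S)$.

Let $T$ be the age of the update delivered at the end of the cycle. Every cycle starts with an empty device, so the pairs $(D_j,T_j)$ of successive cycles are i.i.d.

During cycle $j+1$, the AoI climbs from $T_j$ to the peak $T_j+D_{j+1}$ and encloses the area $T_jD_{j+1}+D_{j+1}^2/2$. Here $T_j$ and $D_{j+1}$ are independent. The strong law of large numbers, applied separately to even and odd $j$, gives almost surely

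$$
\bar\Delta^p=\mathbb E[T]+\mathbb E[D],
\qquad
\bar\Delta=\mathbb E[T]+\frac{\mathbb E[D^2]}{2\,\mathbb E[D]} .
\tag{1}
$$

The limit along delivery times suffices, since the integral of $\Delta$ is monotone and the ratio of consecutive delivery times tends to one. We have $\mathbb E[D]=\frac1\lambda+\frac1k+\frac1\mu$ and $\frac12\mathbb E[D^2]=\mathbb E[D]^2-\frac{\lambda+k+\mu}{\lambda k\mu}$. Therefore, for both schemes,

$$
\bar\Delta=\bar\Delta^p-\frac{\lambda+k+\mu}{\lambda k+k\mu+\lambda\mu}.
\tag{2}
$$

It remains to find $\mathbb E[T]$. The arrival that ends the idle period opens a *window* during which every new update replaces the stored one. The window has length $R=W$ under WOP and $R=W+S$ under WP. In both cases, the delivered update is the last one to arrive in the window.

Let $Z$ be the age of this update when the window closes. Then $Z>t$ exactly when the window is longer than $t$ and its final $t$ time units contain no arrival. Thus $\Pr[Z>t]=e^{-\lambda t}\Pr[R>t]$, and integration over $t\ge0$ gives

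$$
\mathbb E[Z]=\frac{1-\mathbb E[e^{-\lambda R}]}{\lambda}.
\tag{3}
$$

### 3.1 Without Preemption

Here $T=Z+S$ and $\mathbb E[e^{-\lambda R}]=\frac{k}{\lambda+k}$, so

$$
\mathbb E[T]=\frac1{\lambda+k}+\frac1\mu .
\tag{4}
$$

### 3.2 With Preemption

Here $T=Z$ and $\mathbb E[e^{-\lambda R}]=\frac{k}{\lambda+k}\cdot\frac{\mu}{\lambda+\mu}$, so

$$
\mathbb E[T]=\frac{\lambda+k+\mu}{(\lambda+k)(\lambda+\mu)}
=\frac1{\lambda+\mu}\Big(1+\frac{\mu}{\lambda+k}\Big).
\tag{5}
$$

Substituting (4) and (5) into (1) and (2) completes the proof of the main theorem.

**Theorem 1** ([1, Theorem 1]). *Under the stationary distribution $\boldsymbol\pi$, with $k=w(1-\gamma\pi_S)>0$, the following hold almost surely:*

$$
\begin{aligned}
\bar\Delta^p_{WOP}&=\frac1\lambda+\frac1k+\frac2\mu+\frac1{\lambda+k},\\
\bar\Delta_{WOP}&=\frac1\lambda+\frac1k+\frac2\mu+\frac1{\lambda+k}-\frac{\lambda+k+\mu}{\lambda k+k\mu+\lambda\mu},\\
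\bar\Delta^p_{WP}&=\frac1\lambda+\frac1k+\frac1\mu+\frac1{\lambda+\mu}\Big(1+\frac\mu{\lambda+k}\Big),\\
\bar\Delta_{WP}&=\frac1\lambda+\frac1k+\frac1\mu+\frac1{\lambda+\mu}\Big(1+\frac\mu{\lambda+k}\Big)-\frac{\lambda+k+\mu}{\lambda k+k\mu+\lambda\mu}.
\end{aligned}
$$

The argument also shows why preemption improves both metrics. On the same sample path it leaves $D$ unchanged, and it reduces $T$ whenever an update arrives during service.

The derivation in [1] takes $T_j$ to be independent of the inter-arrival time $Y_j=T_{j-1}+D_j-T_j$. This fails under WP, where $\mathbb E[Y_j\mid T_j\le t]\to\mathbb E[T]+\mathbb E[D]>\mathbb E[Y_j]$ as $t\downarrow0$. The proof above never uses $Y_j$, and it confirms that the formulas are nevertheless correct.

## 4 The Mean-Field Game

Let $\theta=\gamma x_S$ be the fraction of busy channels in a population state $\boldsymbol x=(x_I,x_W,x_S)$. Write $g(w,\theta)$ for any of the four functions in Theorem 1, evaluated at $k=w(1-\theta)$.

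Let $C_s>0$ be the cost of a sensing attempt, $C_t>0$ the transmission cost per unit time, and $\hat C>0$ the energy budget per unit time. An attempt succeeds with probability $1-\theta$. The mean energy per cycle and the energy per unit time are therefore

$$
\phi(\theta)=\frac{C_s}{1-\theta}+\frac{C_t}{\mu},
\qquad
\bar C(w,\theta)=\frac{\phi(\theta)}{\frac1\lambda+\frac1\mu+\frac1{w(1-\theta)}} .
\tag{6}
$$

Values at $\theta=1$ or $w=\infty$ are understood as limits. In particular, $\phi(1)=\infty$ and $\bar C(w,1)=wC_s$.

The cost (6) is the one from which Lemma 1 and Theorem 3 of [1] are computed. The cost displayed in [1] has $C_s/w$ in place of $C_s$. This makes no difference to Theorem 2, where $w$ is fixed. Theorem 3, however, is false for the displayed cost, as Section 5 shows.

### 4.1 Formulation and Accuracy

Suppose that all devices use the same rate $w\in(0,\infty)$. The population state jumps by $\boldsymbol\ell_i/N$ at rate $Nr_i$, where

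$$
\begin{aligned}
\boldsymbol\ell_1&=(-1,1,0), & r_1&=\lambda x_I,\\
\boldsymbol\ell_2&=(0,-1,1), & r_2&=w(1-\gamma x_S)x_W,\\
\boldsymbol\ell_3&=(1,0,-1), & r_3&=\mu x_S .
\end{aligned}
$$

This chain is irreducible on the finite set of states with $\gamma x_S\le1$. Let $\boldsymbol X$ have its stationary law. By symmetry, $\boldsymbol\pi=\mathbb E[\boldsymbol X]$ is the stationary distribution of one device. The mean-field model is $\dot{\boldsymbol x}=\sum_i r_i\boldsymbol\ell_i$.

**Theorem 2** (cf. [1, Theorem 2]). *The mean-field model has exactly one equilibrium point $\boldsymbol x^*$ in the probability simplex. With $b=w(\lambda+\mu+\lambda\gamma)+\lambda\mu$, it is*

$$
x_S^*=\frac{b-\sqrt{b^2-4\lambda(\lambda+\mu)\gamma w^2}}{2w\gamma(\lambda+\mu)},
\qquad
x_I^*=\frac\mu\lambda x_S^*,
\qquad
x_W^*=\frac{\mu x_S^*}{w(1-\gamma x_S^*)} .
\tag{7}
$$

*Let $h$ be $g(w,\cdot)$ or $\bar C(w,\cdot)$. As $N\to\infty$ with $\gamma$ and all other parameters fixed,*

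$$
|\boldsymbol\pi-\boldsymbol x^*|=O(1/N),
\qquad
|h(\gamma\pi_S)-h(\gamma x_S^*)|=O(1/N),
\tag{8}
$$

$$
\big|\mathbb E\big[h(\gamma X_S)\mathbf 1(\gamma X_S<1)\big]-h(\gamma x_S^*)\big|=O(1/N).
\tag{9}
$$

*The indicator in (9) may be removed if $\gamma<1$ or if $h=\bar C(w,\cdot)$.*

*Proof:* Given in Appendix A. ∎

The cost bounds in [1] can be read as evaluating the cost at the mean state or as averaging it over the random state. These two readings are (8) and (9). In the remaining case, $h=g(w,\cdot)$ with $\gamma\ge1$, the indicator is necessary: all channels are busy with positive probability, and $g(w,1)=\infty$.

### 4.2 Equilibrium Analysis

Write $\Theta(w)=\gamma x_S^*$ and $\Theta(\infty)=\lim_{w\to\infty}\Theta(w)$. A *best response* to $\theta$ is a rate in $(0,\infty]$ that minimizes $g(\cdot,\theta)$ subject to $\bar C(\cdot,\theta)\le\hat C$. A rate $w$ is a symmetric *mean-field equilibrium* (MFE) if it is a best response to $\Theta(w)$.

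**Lemma 1** (cf. [1, Lemma 1]). *For $\theta<1$, the unique best response is the largest feasible rate. Thus a finite $w$ is the best response if and only if $\bar C(w,\theta)=\hat C$, and $\infty$ is the best response if and only if it is feasible.*

*Proof:* The cost $\bar C$ increases strictly and continuously from $0$ as $w$ increases. It therefore suffices to show that $g$ increases strictly with $y=1/k$. Put $a=\frac1\lambda+\frac1\mu$. By (4) and (5), $\mathbb E[T]$ increases with $y$, and so does $\mathbb E[D]=a+y$. The remaining term in (1) is

$$
\frac{\mathbb E[D^2]}{2\,\mathbb E[D]}=y+\frac{a^2-1/(\lambda\mu)}{a+y},
$$

whose derivative in $y\ge0$ is positive. ∎

To state the result, define

$$
\rho=\frac{\gamma\lambda}{\lambda+\mu},
\qquad
B=\Big(\frac1\lambda+\frac1\mu\Big)\hat C,
$$

$$
\theta^*=\frac{\gamma\hat C+\mu C_s+C_t-\sqrt{(\gamma\hat C+\mu C_s+C_t)^2-4\gamma C_t\hat C}}{2C_t}.
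$$

**Theorem 3** (cf. [1, Theorem 3]). *With the cost (6), there is exactly one MFE, and it is the same for all four choices of $g$.*

1. *If $\phi(\min\{1,\rho\})\le B$, or equivalently $\rho\le\theta^*$, the MFE is $w^*=\infty$.*
2. *If $\phi(\theta^*)>B$, or equivalently $\rho>\theta^*$, the MFE is*

$$
w^*=\frac{\hat C/(1-\theta^*)}{\phi(\theta^*)-B}.
\tag{10}
$$

3. *The remaining condition, $\phi(\theta^*)\le B<\phi(\min\{1,\rho\})$, never holds.*

*Proof:* Given in Appendix B. ∎

Cases 1 and 2 are those of [1]. Under the third condition, [1] asserts that there is no MFE and that the rates oscillate. That assertion is vacuous. In equilibrium, the fraction of busy channels is always $\min\{\rho,\theta^*\}$.

## 5 A Numerical Check

Take the values $C_s=0.1$, $C_t=0.2$, $\hat C=0.4$, $\mu=1$, and $\gamma=2$ from [1]. Then $\theta^*=(1.1-\sqrt{0.57})/0.4\approx0.8625$. Theorem 3 places the only change of regime at $\lambda=\theta^*/(2-\theta^*)\approx0.758$. This agrees with the experiments in [1], which report Case 1 up to $\lambda=0.75$ and Case 2 from $\lambda=0.8$.

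The same values show why the cost must be (6). The cost displayed in [1] is a weighted average of $0$, $C_s$, and $C_t$, so it never exceeds $0.2<\hat C$. With that cost no finite rate could be an MFE, whereas Case 2 gives a finite one at $\lambda=0.8$.

## 6 Conclusion

For a device with a constant effective waiting rate, the four AoI formulas of Zhou and Saad follow from the single identity (3). The two schemes differ only in when the replacement window closes. The mean-field error bounds, in the form stated in Theorem 2, follow from one quadratic function. With per-attempt sensing costs, monotonicity shows that the game always has exactly one symmetric equilibrium.

## Appendix A: Proof of Theorem 2

*Equilibrium point.* An equilibrium is a point at which $r_1=r_2=r_3$. Put $\theta=\gamma x_S$. The equation $r_1=r_3$ gives $x_I=\mu x_S/\lambda$, and hence $x_W=1-\theta/\rho$. The equation $r_2=r_3$ then reads

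$$
w(1-\theta)(1-\theta/\rho)=\mu\theta/\gamma .
\tag{11}
$$

Since $x_S,x_W\ge0$, a solution must satisfy $0<\theta<\min\{1,\rho\}$. On this interval, (11) expresses $w$ as a continuous function of $\theta$ that increases strictly from $0$ to $\infty$. Hence the equilibrium is unique, and $\Theta$ is an increasing bijection from $(0,\infty)$ onto $(0,\min\{1,\rho\})$.

In terms of $x_S$, equation (11) is $w\gamma(\lambda+\mu)x_S^2-bx_S+\lambda w=0$. This quadratic is positive at $0$ and negative at $1/\gamma$. So $x_S^*$ is its smaller root, which gives (7).

*Moments.* Let $u=x_I-x_I^*$, $v=x_S-x_S^*$, and $k=w(1-\gamma x_S^*)>0$. Below, $c$ denotes positive constants independent of $N$. The generator of the chain is

$$
GF=N\sum_i r_i\,\delta_iF,
\qquad
\delta_iF(\boldsymbol x)=F(\boldsymbol x+\boldsymbol\ell_i/N)-F(\boldsymbol x),
$$

and stationarity gives $\mathbb E[GF]=0$ for every $F$. Using $r_2=(k-w\gamma v)x_W$ and $x_W=x_W^*-u-v$, we obtain the exact identities

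$$
Gu=-\lambda u+\mu v,
\qquad
Gv=-ku-(k+\mu+w\gamma x_W)v .
\tag{12}
$$

Choose $V=ku^2+\mu v^2$, so that the two cross terms in (12) cancel:

$$
\begin{aligned}
GV&=-2k\lambda u^2-2\mu(k+\mu+w\gamma x_W)v^2+\frac{k(r_1+r_3)+\mu(r_2+r_3)}{N}\\
&\le-2\min\{\lambda,\mu\}\,V+\frac cN .
\end{aligned}
\tag{13}
$$

Taking expectations gives $\mathbb E[V]=O(1/N)$.

*Proof of (8).* Taking expectations in (12) gives $\mathbb E[u]=\frac\mu\lambda\mathbb E[v]$ and

$$
\Big(\frac{k\mu}\lambda+k+\mu+w\gamma x_W^*\Big)\mathbb E[v]
=w\gamma\,\mathbb E[v(u+v)]=O(\mathbb E[V])=O(1/N).
$$

This proves the first bound in (8). The second follows because $h$ is differentiable at $\theta_0=\gamma x_S^*<1$.

*Proof of (9).* To control the pole of $g$, we need a fourth moment. We have $G(V^2)=2V\,GV+N\sum_ir_i(\delta_iV)^2$ and $|\delta_iV|\le c(\sqrt V/N+N^{-2})$. By (13),

$$
0=\mathbb E[G(V^2)]\le-4\min\{\lambda,\mu\}\,\mathbb E[V^2]+c\big(\mathbb E[V]/N+N^{-3}\big).
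$$

Hence $\mathbb E[v^4]=O(N^{-2})$.

Each $h$ is smooth on $[0,1)$ and satisfies $|h(\theta)|\le c/(1-\theta)$. At every state of the chain, with $\theta=\gamma x_S$, we claim that

$$
\big|h(\theta)\mathbf 1(\theta<1)-h(\theta_0)-h'(\theta_0)\gamma v\big|\le c\,(v^2+Nv^4).
\tag{14}
$$

If $\theta\le(1+\theta_0)/2$, this is Taylor's theorem. Otherwise $v>(1-\theta_0)/(2\gamma)$, and the left side is at most $cN$, because $\theta<1$ implies $1-\theta\ge1/M$. So (14) holds in both cases, and taking expectations proves (9).

If $\gamma<1$, the indicator is identically one. If $h=\bar C(w,\cdot)$, then $h$ is bounded on $[0,1]$. Removing the indicator then changes the expectation by at most $c\Pr[\gamma X_S=1]$, which is $O(\mathbb E[v^2])=O(1/N)$ by Chebyshev's inequality. ∎

## Appendix B: Proof of Theorem 3

Let $\theta=\Theta(w)$ with $w$ finite. By (7), the identity $x_I^*+x_W^*+x_S^*=1$ says that the denominator of $\bar C$ in (6) equals $\gamma/(\mu\theta)$. Hence

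$$
\bar C(w,\Theta(w))=\frac\mu\gamma\,\theta\,\phi(\theta).
\tag{15}
$$

This also holds for $w=\infty$, where $\theta=\min\{1,\rho\}$. If $\rho\ge1$, both sides are then infinite, and $w=\infty$ is infeasible.

The function $\theta\phi(\theta)$ increases strictly from $0$ to $\infty$ on $[0,1]$. It therefore takes the value $\gamma\hat C/\mu=\rho B$ exactly once. Clearing denominators gives

$$
C_t\theta^2-(\gamma\hat C+\mu C_s+C_t)\theta+\gamma\hat C=0 .
$$

This quadratic is positive at $0$ and negative at $1$. The solution is thus its smaller root $\theta^*\in(0,1)$, and

$$
\theta^*\phi(\theta^*)=\rho B .
\tag{16}
$$

By Lemma 1 and (15), a finite $w$ is an MFE if and only if $\Theta(w)=\theta^*$. Since $\Theta$ is a bijection from $(0,\infty)$ onto $(0,\min\{1,\rho\})$, there is one such $w$ when $\theta^*<\rho$ and none otherwise. Solving $\bar C(w,\theta^*)=\hat C$ for $w$ gives (10). Likewise, $w=\infty$ is an MFE if and only if $\Theta(\infty)\le\theta^*$, that is, $\rho\le\theta^*$. There is therefore exactly one MFE.

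Finally, (16) shows that $\phi(\theta^*)>B$ is equivalent to $\theta^*<\rho$. The condition $\phi(\min\{1,\rho\})\le B$ means that $\rho<1$ and $\rho\phi(\rho)\le\rho B$, which by (16) is equivalent to $\rho\le\theta^*$. The conditions of Cases 1 and 2 are thus complementary, and Case 3 is empty. ∎
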